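# A Convergence Criterion for Chaotic Relaxation with Ordered Reads of a Global Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study chaotic relaxation for $x=Bx+d$ when every update uses one prior state of the system, and no component uses a state older than the one it used last. All such processes converge, for $B$ and all nearby matrices, if and only if $B$ is a contraction for a sum of gauges that measure the oscillation of the separate components. The best contraction constant $\sigma(B)$ takes the place of $\rho(|B|)$. If $B$ is irreducible and $I-B$ is nonsingular, the processes are all bounded when $\sigma(B)\le1$, and a periodic one diverges when $\sigma(B)>1$. For irreducible rational $B$, the number $\sigma(B)$ can be computed to any accuracy. Convergence for a single matrix with $\sigma(B)=1$ is left open.

## 1. Introduction.

Chazan and Miranker [5] proved that relaxation with arbitrary ordering and arbitrary bounded delays converges exactly when $\rho(|B|)<1$. Strikwerda [12] showed that the answer is the same with a global memory, where each update reads one prior state. He then asked what happens if older data can no longer be used once newer data has been, and reported that his methods did not reach this case. The restriction is natural. It holds whenever each component belongs to a processor that takes successive snapshots of the memory.

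The classical theory rests on contraction in a weighted maximum norm, see [2], [7] and [8]. The necessity part of the theorem of [5] was strengthened further in [13]. Positive definite systems with $\rho(|B|)\ge1$ can be treated by making the order random and limiting the delays, as in [1] and [3]. For difference equations with fixed delays and switching matrices there is a criterion of joint spectral radius type [6]. None of these gives a necessary and sufficient condition for Strikwerda's problem.

We give such a condition for convergence that persists under small changes of the matrix. Like the classical one, it is an inequality for a single multiplication by $B$ and does not mention schedules. The difference is that it measures the history of each component and not its present size. For irreducible rational matrices we also show that the resulting threshold is computable, although the delays have no common bound.

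Section 2 describes the processes and states the two theorems, which are proved in Sections 3 and 4. Section 5 gives two consequences and an example, and Section 6 discusses what remains open.

## 2. Ordered Chaotic Relaxation.

Let $B$ be a real $N$ by $N$ matrix. We write $|B|$ for the matrix of absolute values, $\beta$ for its largest row sum, $\rho$ for the spectral radius, $e_j$ for the unit vectors, and $\|\cdot\|$ for the maximum norm. A matrix of order one counts as irreducible.

A process is given by an update function $u$ and a shift function $s$. At step $\nu$ only the component $i=u(\nu)$ changes, and
$$x_i^{\nu+1}=\sum_j b_{ij}\,x_j^{\nu-s(\nu,j)}+d_i. \tag{2.1}$$
Subtracting a solution, we take $d=0$. Convergence then means that $x^\nu\to0$ for every $x^0$.

**Condition 1.** Every component is updated infinitely often.

**Condition 2.** We have $0\le s(\nu,j)\le\nu$, and $s$ is bounded.

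**Condition 3.** The shift $s(\nu,j)=s(\nu)$ does not depend on $j$.

**Theorem 2.1** ([5], [12]). *All processes satisfying Conditions 1, 2 and 3 converge if and only if $\rho(|B|)<1$.*

We add the restriction proposed in [12, (2.2)].

**Condition 4.** If $\nu<\nu'$ and $u(\nu)=u(\nu')$, then $\nu-s(\nu)\le\nu'-s(\nu')$.

A process satisfying all four conditions is called *ordered*. Its progress is counted in rounds. Put $\nu_0=0$, and let $\nu_{k+1}$ be the first $\nu$ at which every component of $x^\nu$ has been computed from a state of index at least $\nu_k$.

A *signal* is a finitely supported function on $\mathbb Z$. A *retiming* of a scalar signal $f$ is a signal $f\circ r$, where $r:\mathbb Z\to\mathbb Z$ is nondecreasing and $r(t)\to\pm\infty$ as $t\to\pm\infty$. Values may thus be skipped or repeated, but not reordered. For $\delta\ge0$ and $1<p<\infty$ set
$$v_m(f)=\max_{a_1\le a_1'\le a_2\le\dots\le a_m'}\ \sum_{l=1}^m|f(a_l')-f(a_l)|,$$
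$$T_\delta(f)=\sup_{m\ge0}\,\bigl(v_m(f)-\delta m\bigr),\qquad [f]_p^p=\int_0^\infty T_\delta(f)\,\delta^{p-2}\,d\delta .$$
Here $v_m$ is the modulus of variation [4], $T_\delta$ is the truncated variation [9], and $T_0$ is the total variation. The norm $[\,\cdot\,]_p$ is of the kind studied by Pisier and Xu [11], between total variation and the maximum norm.

A *gauge of degree $p$* is a function $\Psi$ on scalar signals such that

1. $\Psi(af)=|a|^p\Psi(f)$ for real $a$;
2. retiming does not increase $\Psi$;
3. $\Psi(f)$ lies between two fixed positive multiples of $[f]_p^p$.

Let $\sigma(B)$ be the infimum of the numbers $\alpha>0$ for which there are $p\in(1,\infty)$ and gauges $\Psi_1,\dots,\Psi_N$ of degree $p$ with
$$\sum_i\Psi_i\bigl((Bz)_i\bigr)\le\alpha^p\sum_i\Psi_i(z_i)\quad\text{for all signals } z:\mathbb Z\to\mathbb R^N. \tag{2.2}$$
For comparison, if one puts $p=1$ and $\Psi_i=w_iT_0$ with $w_i>0$, then (2.2) says that $w^T|B|\le\alpha w^T$. This gives the classical condition.

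Our main result is the following.

**Theorem 2.2.**

*(a) All ordered processes converge for every matrix in some neighborhood of $B$ if and only if $\sigma(B)<1$.*

*(b) If $\sigma(B)<\alpha<1$, there is a constant $C$ such that every ordered process satisfies*
$$\|x^\nu\|\le C\alpha^k\|x^0\|\quad\text{for }\nu\ge\nu_k. \tag{2.3}$$
*This remains true if boundedness of $s$ is weakened to $\nu-s(\nu)\to\infty$.*

*(c) Let $B$ be irreducible and $I-B$ nonsingular. Then no estimate (2.3) with $0<\alpha<\sigma(B)$ holds uniformly for ordered processes. If $\sigma(B)\le1$, then $\|x^\nu\|\le C\|x^0\|$ with one constant for all ordered processes. If $\sigma(B)>1$, there is an ordered process with periodic $u$ and $s$ that diverges geometrically from some initial vector.*

By (c), a search through periodic processes gives lower bounds that tend to $\sigma(B)$. It gives no upper bounds, since a longer delay might always do more harm. Our second result overcomes this.

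**Theorem 2.3.** *There is an algorithm that, given an irreducible rational matrix $B$ and a rational $\varepsilon>0$, computes $\sigma(B)$ with error less than $\varepsilon$.*

## 3. Proof of Theorem 2.2.

For vector signals put $v_m(z)=\max_i v_m(z_i)$ and $[z]_p^p=\sum_i[z_i]_p^p$. A retiming $R$ acts on component $i$ by its own function $r_i$. It can annihilate any chosen components of a given signal by skipping their supports. Retiming increases none of $v_m$, $T_\delta$, $[\,\cdot\,]_p$.

The function $T_\delta$ is convex and even. It satisfies $T_{a\delta}(af)=aT_\delta(f)$ for $a>0$, and $T_{\delta+\delta'}(f+f')\le T_\delta(f)+T_{\delta'}(f')$. Hence $[\,\cdot\,]_p^p$ is convex and homogeneous of degree $p$, and $[\,\cdot\,]_p$ is a norm.

Let $q_n$ be the indicator of $\{2,4,\dots,2n\}$, a train of $n$ pulses. Its retimings are the indicators of unions of at most $n$ finite intervals. Since $T_\delta\ge(v_m-\delta m)_+$ and $v_m(q_n)=\min(m,2n)$,
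$$[f]_p^p\ge\frac{m\,(v_m(f)/m)^p}{p(p-1)},\qquad [q_n]_p^p=\frac{2n}{p(p-1)}. \tag{3.1}$$
In particular $\sup|f|\le C_p[f]_p$.

To *concatenate* signals is to place them one after another, separated by zeros. Retimings of the pieces combine into a retiming of the whole. If $f$ is the concatenation of the $f^a$, then
$$\sum_a[f^a]_p^p\le[f]_p^p\le2^{p-1}\sum_a[f^a]_p^p. \tag{3.2}$$
Indeed $\sum_aT_\delta(f^a)\le T_\delta(f)\le\sum_aT_{\delta/2}(f^a)$, because an increment joining two pieces splits at the separating zeros into two increments.

Let $\mathcal M_k$ be the set of operators $R_kBR_{k-1}\cdots BR_0$, with $k$ factors $B$ and arbitrary retimings. Each satisfies $v_m(Mz)\le\beta^kv_m(z)$. Let $\mu_k$ be the supremum of their norms for $[\,\cdot\,]_p$. This sequence is submultiplicative, and we set
$$\rho_p(B)=\lim_k\mu_k^{1/k}=\inf_k\mu_k^{1/k}.$$
Identity retimings and the triangle inequality give $\rho(B)\le\rho_p(B)\le\rho(|B|)$.

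We first identify $\sigma(B)$ with $\inf_p\rho_p(B)$. For this we must imitate permutations by maps that preserve order. Let $\operatorname{dist}$ be the least number of insertions and deletions that turn one word into another. The next proof is a nesting argument of the kind used in the theory of Kakutani equivalence [10].

**Lemma 3.1.** *For all $Q\ge1$ and $\eta>0$ there is a nonempty word $w$, in which the letters $1,\dots,Q$ occur equally often, such that $\operatorname{dist}(w,\pi w)\le\eta|w|$ for every permutation $\pi$ of the letters.*

*Proof.* Let $\eta(w)=\max_\pi\operatorname{dist}(w,\pi w)/|w|\le2$. List all permutations as $\gamma_1,\dots,\gamma_G$ and put $W=(\gamma_1w\cdots\gamma_Gw)^n$. All letters occur equally often in $W$.

Both $W$ and $\pi W$ have the block $w$ in every $G$th place. Delete fewer than $G$ blocks from the beginning of one, and equally many from the end of the other, so that these blocks face each other. At least $n-1$ facing pairs then agree, and every other pair has distance at most $\eta(w)|w|$. Thus
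$$\eta(W)\le(1-1/G)\,\eta(w)+4/n .$$
Iterating with $n$ large proves the lemma. ∎

**Lemma 3.2.** *The infimum of the $\alpha$ for which (2.2) holds with gauges of a given degree $p$ is $\rho_p(B)$. Hence $\sigma(B)=\inf_p\rho_p(B)$.*

*Proof.* Inequality (2.2) gives $\mu_k\le C\alpha^k$. For the converse it suffices, by scaling, to assume $\rho_p(B)<1$ and construct gauges for $\alpha=1$.

Fix $k$ with $2k\mu_k\le1$ and put $C_g=(2k\mu_{k-g})^p$. We seek numbers $\Phi_i^g(f)$ with
$$0\le\Phi_i^g(f)\le C_g[f]_p^p\quad(0\le g<k),\qquad\Phi_i^k(f)=[f]_p^p, \tag{3.3}$$
such that, for all $z$, $R$ and $1\le g\le k$,
$$\sum_i\Phi_i^g\bigl((BRz)_i\bigr)\le\sum_i\Phi_i^{g-1}(z_i). \tag{3.4}$$

Suppose there are none. The set (3.3) is a product of compact intervals, so finitely many of the inequalities (3.4) already have no common solution in it. By separation, a nonnegative combination of them fails at every point of (3.3). We may take the coefficients to be integers.

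List these inequalities with multiplicity, adding zero signals as needed. We obtain inputs $z^{g,a}$ and outputs $y^{g,a}=BR^{g,a}z^{g,a}$ for $1\le g\le k$ and $1\le a\le Q$. Put $y^{0,a}=0$.

For each $g<k$ and each $i$, pair as many of the scalar inputs $z_i^{g+1,a}$ as possible with equal outputs $y_i^{g,a'}$. Extend the pairing to a permutation $a'=\pi_{g,i}(a)$. Let $h_i^{g,a}$ be $z_i^{g+1,a}$ if this input is unpaired, and zero otherwise. Choose $\Phi_i^g(f)$ maximal when $f$ is one of these unpaired inputs, and zero otherwise. In the failed inequality the paired terms cancel, which leaves
$$\sum_a[y^{k,a}]_p^p>\sum_{g<k}C_g\sum_a[h^{g,a}]_p^p. \tag{3.5}$$

Take $w$ from Lemma 3.1, with each letter occurring $n$ times. Concatenate over $a$ in the order given by $w$, forming signals $\bar z^g$, $\bar y^g$, $\bar h^g$. Then $\bar y^g=BR\bar z^g$ for some $R$.

The words $w$ and $\pi_{g,i}w$ have a common subsequence that omits at most $\eta Qn$ letters of each. A retiming of component $i$ can therefore carry the paired outputs to the places where they are inputs, with at most $\eta Qn$ exceptions, and give zero elsewhere. Thus
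$$\bar z^{g+1}=R'\bar y^g+\bar h^g+E^g,\qquad[E^g]_p^p=O(\eta n),$$
by (3.2), with a constant independent of $\eta$. It follows that $\bar y^k=\sum_{g<k}M_g(\bar h^g+E^g)$ with $M_g\in\mathcal M_{k-g}$. Apply (3.2), divide by $n^{1/p}$, and let $\eta\to0$. The result is
$$\Bigl(\sum_a[y^{k,a}]_p^p\Bigr)^{1/p}\le\sum_{g<k}2\mu_{k-g}\Bigl(\sum_a[h^{g,a}]_p^p\Bigr)^{1/p},$$
which contradicts (3.5).

So (3.3) and (3.4) have a solution. Since $\Phi_i^0\le\Phi_i^k$, the functions $\Phi_i=\Phi_i^1+\dots+\Phi_i^k$ satisfy $\sum_i\Phi_i((BRz)_i)\le\sum_i\Phi_i(z_i)$. Let $\Psi_i(f)$ be the infimum of $\Phi_i(f')$ over all $f'$ of which $f$ is a retiming. Then retiming does not increase $\Psi_i$, we have $[f]_p^p\le\Psi_i(f)\le C[f]_p^p$, and (2.2) holds with $\alpha=1$.

The $N$-tuples with these three properties form a convex set that is compact for pointwise convergence. The commuting affine maps $\Psi(f)\mapsto|a|^{-p}\Psi(af)$, $a\ne0$, preserve it. The Markov–Kakutani theorem gives a common fixed point, which is a tuple of gauges. ∎

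**Proof of (b) and of sufficiency in (a).** Write $x(t)=x^t$, with $x(t)=0$ for $t<0$. Let $r_i(t)$ be the index of the state from which $x_i^t$ was computed, or $\min(t,-1)$ if component $i$ has not yet been updated. By Conditions 1 and 4, and because $\nu-s(\nu)\to\infty$, these functions define a retiming $R$. We have
$$x=h+RBx, \tag{3.6}$$
where $h_i$ equals $x_i^0$ from time $0$ until the first update of $i$, and is zero elsewhere. Each $h_i$ is one pulse, so $[h]_p\le C\|x^0\|$.

Iteration gives $x=\sum_l(RB)^lh$, a finite sum at each time. By induction $(RB)^lh$ vanishes from time $\nu_{l+1}$ on. Choose $p$ with $\rho_p(B)<\alpha$. For $t\ge\nu_k$ we get
$$\|x(t)\|\le C\sum_{l\ge k}\mu_l\,\|x^0\|\le C'\alpha^k\|x^0\|.$$
This proves (b). Each $\mu_k$ is continuous in $B$, since retimings have norm at most one. Hence $\sigma<1$ is an open condition, and sufficiency in (a) follows. ∎

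For necessity we must extract an exponent $p$ from the absence of divergence. We do this by measuring how well $n$ pulses can be turned into $m$ oscillations. Put
$$g_k(m,n)=\sup_{j,\ M\in\mathcal M_k}\frac{v_m(Mq_ne_j)}m,\qquad\Gamma_k(\theta)=\sup_{m,n\ge1}\Bigl(\frac mn\Bigr)^\theta g_k(m,n)\quad(0\le\theta\le1).$$
The function $\Gamma_k$ is log-convex and at most $2\beta^k$. We also need
$$J_k(\delta)=\sup_{i,j,n,\ M\in\mathcal M_k}\frac{T_\delta((Mq_ne_j)_i)}n=\sup_{m,n}\frac mn\bigl(g_k(m,n)-\delta\bigr)_+ .$$
With $\Gamma=\Gamma_k(1/p)$,
$$\delta^{p-1}J_k(\delta)\le\Gamma^p,\qquad\sup_{\delta\in2^{\mathbb Z}}\delta^{p-1}J_k(\delta)\ge(\Gamma/4)^p. \tag{3.7}$$
The first inequality follows from $\delta^{p-1}(g-\delta)_+\le g^p$. For the second, take $g/4<\delta\le g/2$, where $g=g_k(m,n)$.

**Lemma 3.3.** *For every integer $H\ge1$ with $2^H\ge8\beta^k$,*
$$\tfrac12\Gamma\le\mu_k\le N\bigl((48H\Gamma)^p+4\beta^k2^{-H(p-1)}\bigr)^{1/p}. \tag{3.8}$$
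*Consequently $\rho_p(B)=\lim_k\Gamma_k(1/p)^{1/k}$.*

*Proof.* The left inequality follows from (3.1). For the right one it suffices to estimate each entry $Lf=(M(fe_j))_i$.

Suppose first that $\sup|f|\le a$. Then $f$ is the average over $\lambda\in(-a,a)$ of $\pm2a$ times the indicator of a level set. If that set has $n(\lambda)$ intervals, then $\int n(\lambda)\,d\lambda=T_0(f)/2$. Convexity and (3.7) give
$$T_\delta(Lf)\le\Gamma^p(2a/\delta)^{p-1}T_0(f). \tag{3.9}$$

For general $f$ and $c>0$, define $f_c$ as follows. It starts at zero, and it is reset to the current value of $f$ whenever the two differ by more than $2c$. After the last reset and beyond the support of $f$ it returns to zero. The resets have total size at most $2T_c(f)$, so
$$\sup|f-f_c|\le2c,\qquad T_0(f_c)\le4T_c(f).$$
Thus $D_c=f_c-f_{2c}$ has $\sup|D_c|\le6c$ and $T_0(D_c)\le8T_c(f)$. Write
$$f=f_{2^H\delta}+\sum_{l=-H}^{H-1}D_{2^l\delta}+(f-f_{2^{-H}\delta}).$$
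Apply $L$, and divide the truncation level $\delta$ into $0$ for the first term, $\delta/(4H)$ for each middle term, and $\delta/2$ for the last. The image of the last term has oscillation at most $4\beta^k2^{-H}\delta\le\delta/2$, so it contributes nothing. By (3.9),
$$T_\delta(Lf)\le4\beta^kT_{2^H\delta}(f)+8\Gamma^p(48H)^{p-1}\sum_{l=-H}^{H-1}2^{l(p-1)}T_{2^l\delta}(f).$$
Integration against $\delta^{p-2}d\delta$ gives (3.8). The limit formula follows on taking $H$ to be an arbitrarily large fixed multiple of $k$. ∎

**Lemma 3.4.** *If $B$ is irreducible and $\sup_kg_k(1,1)<\infty$, then $\sigma(B)\le1$.*

*Proof.* Put $g=\sup_{k\ge0}g_k$. The term $k=0$ gives $g(m,n)\ge\min(1,n/m)$. Concatenating $a$ copies gives $g(am,an)\ge g(m,n)$. We claim that, for some $c>0$ depending only on $B$,
$$g(m,n)\ge c\,g(m,l)\,g(l,n). \tag{3.10}$$

Let $f=(Mq_ne_j)_i$. Among $l$ increments realizing $v_l(f)$, keep those of one sign and shrink the other intervals to points. This can be done so that the sum $D$ of the increments has $|D|\ge v_l(f)/2$. Extend the list of intervals $[a_t,a_t']$ in both directions by points outside the support of $f$. For $|h|<l$ consider the two sequences
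$$\bigl(f(a_{t+h}),f(a'_{t+h})\bigr)_{t=1}^l\quad\text{and}\quad\bigl(f(a_{t+h}),f(a_{t+h})\bigr)_{t=1}^l,$$
placed at times $1,\dots,2l$ and padded with zeros. Both are retimings of $f$, and their differences sum over $h$ to $Dq_l$. Hence $Dq_le_i$ is a sum of fewer than $4l$ terms $\pm RM(q_ne_j)$.

By irreducibility, for any $j'$ an operator in some $\mathcal M_{k'}$ takes $q_le_i$ to $c'q_le_{j'}$, where $|c'|\ge c_0>0$ and $c_0$ depends only on $B$. One follows a path in the graph of $B$, annihilating the other components. Applying a further operator $M'$ gives
$$c_0|D|\,v_m(M'q_le_{j'})\le4lm\,g(m,n).$$
This proves (3.10) with $c=c_0/8$.

Since $g(1,1)$ is finite, (3.10) shows that $g$ is finite everywhere, and then that $cg(n,n)\le1$. For rational $x>0$ let $\varphi(x)=\sup\{cg(m,n):m/n=x\}$. Passing to common multiples in (3.10), we have
$$\varphi(xy)\ge\varphi(x)\varphi(y),\qquad\varphi(1)\le1,\qquad\varphi(x)\ge c\min(1,1/x).$$

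Let $x,y>1$, let $a$ be a positive integer, and put $b=\lceil a\log x/\log y\rceil$. Then $1\le x^{-a}y^b<y$, so $\varphi(x)^a\varphi(1/y)^b\,c/y\le1$. Letting $a\to\infty$ gives
$$\frac{\log\varphi(1/y)}{\log y}\le-\frac{\log\varphi(x)}{\log x}.$$
Choose $\theta$ between the supremum of the left side and the infimum of the right side. Then $\varphi(x)\le x^{-\theta}$ for all $x$, and the lower bound on $\varphi$ forces $0\le\theta\le1$. Thus $\Gamma_k(\theta)\le1/c$ for every $k$.

For $0<\eta<1$ put $1/p=(1-\eta)\theta+\eta/2$. Log-convexity and Lemma 3.3 give $\rho_p(B)\le\beta^\eta$. Let $\eta\to0$. ∎

**Proof of (c).** A *segment* is a finite initial part of an ordered process. Its matrix $\Pi$ maps $x^0$ to its last state. Segments can be run one after another, so these matrices form a semigroup $\mathcal P$.

We first express the response to one pulse through segments. Choose $x$ with $((B-I)x)_j=1$, so that one update of component $j$ changes $x$ to $x+e_j$. Let $z^0(t)$ be $x$ for $t<a$ and $x+e_j$ for $t\ge a$, and put $z^g=R_gBz^{g-1}$.

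A given value $z^k(t)$ depends on finitely many values of $z^0,\dots,z^{k-1}$. A segment can produce all of them as states, in order of increasing $g$, and of increasing time for each $g$. To produce $z^g(t)$ it updates $i=1,\dots,N$, reading for component $i$ the state $z^{g-1}(r_{g,i}(t))$. Condition 4 holds, and the states representing $z^g$ have index at least $\nu_g$.

Now $R_0(q_1e_j)$ is the difference of two sequences $z^0$. Hence every value of $M(q_1e_j)$, for $M\in\mathcal M_k$, has the form $(\Pi-\Pi')x$, where both segments contain at least $k$ rounds. A uniform estimate (2.3) therefore gives $g_k(1,1)\le C\alpha^k$, and Lemma 3.4 applied to $B/\alpha$ gives $\sigma(B)\le\alpha$. In particular, if $\sigma(B)>1$, then $\mathcal P$ is unbounded.

Suppose now that $\mathcal P$ is unbounded, so that $B\ne0$. Put $A=I-B$. The span of $\mathcal P$ is an algebra containing $I$ and the single steps $I-e_ie_i^TA$. Multiplying the matrices $e_ie_i^TA$ along paths in the graph of $B$ shows that it contains every $e_ie_j^TA$, and hence every matrix. The products $XBY$ with $X,Y\in\mathcal P$ therefore also span all matrices. Since $\mathcal P$ is unbounded, there are $\Pi,X,Y\in\mathcal P$ with
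$$|\operatorname{tr}(\Pi XBY)|>N. \tag{3.11}$$

The matrix $B$ is that of a Jacobi sweep. So $\Pi XBY$ belongs to a segment that updates every component, and it has an eigenvalue of modulus greater than one. Repeating this segment gives the divergent periodic process.

Finally, suppose that $\sigma(B)\le1$ and that $\mathcal P$ is unbounded. The same segment satisfies (3.11) for $(1-\varepsilon)B$ when $\varepsilon$ is small. This contradicts (b). ∎

**Proof of necessity in (a).** Let $\sigma(B)\ge1$. Permute $B$ to block triangular form with irreducible diagonal blocks $B_a$. An element of $\mathcal M_k$ expands into polynomially many terms, each with fewer than $N$ transitions between blocks. Hence $\rho_p(B)\le\max_a\rho_p(B_a)$.

Form $B'$ from $(1+\varepsilon)B$ by slightly changing the entries outside these blocks so that none is zero. Then $B'$ is irreducible. Since retimings can annihilate the components outside a block, $\rho_p(B')\ge(1+\varepsilon)\rho_p(B_a)$ for all $a$ and $p$. Thus $\sigma(B')>1$. A further small scaling makes $I-B'$ nonsingular, and (c) gives a divergent process. This completes the proof of Theorem 2.2. ∎

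## 4. Proof of Theorem 2.3.

The main step is to remove the unbounded number of pulses from the definition of $J_k$.

**Lemma 4.1.** *Given a rational matrix $B$, an integer $k\ge1$ and a rational $\delta>0$, one can compute $J_k(\delta)$ to any accuracy.*

*Proof.* Fix the input and output indices $j$ and $i$. We restate the problem in terms of words, and then approximate it by a finite linear program.

*Words.* Let $\Sigma_0=\{+,-\}$ and $\Sigma_g=\{1,\dots,N\}\times\Sigma_{g-1}$. Attach the vector $\pm e_j$ to the letter $\pm$. Attach to $(l,a)$ the vector of $a$ multiplied by $Be_le_l^T$. The *path* of a word is the sequence of partial sums of these vectors.

Call $w_0,\dots,w_k$ a *chain* if $w_0=(+-)^n$ and each $w_g$ is an interleaving of $N$ copies of $w_{g-1}$, labelled $1,\dots,N$. The path of $w_g$ is obtained from that of $w_{g-1}$ by an operator $BR$, in which $r_l$ counts the letters labelled $l$. Conversely, any nondecreasing sequence of lattice points $(r_1(t),\dots,r_N(t))$ can be refined into unit steps. By induction, every $(Mq_ne_j)_i$ is a retiming of component $i$ of the path of some $w_k$.

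Let $\Sigma$ be the disjoint union of $\{*\},\Sigma_1,\dots,\Sigma_k$. For each of the $kN$ pairs $e=(g,l)$ define two substitutions on words over $\Sigma$:

- $\phi_e$ replaces $(l,a)\in\Sigma_g$ by $a$ and erases all other letters.
- $\psi_e$ keeps the letters of $\Sigma_{g-1}$ if $g>1$, replaces $*$ by $+-$ if $g=1$, and erases all other letters.

Put $D(W)=\sum_e\operatorname{dist}(\phi_eW,\psi_eW)$. Let $T(W)$ be $T_\delta$ of component $i$ of the finite path formed from the $\Sigma_k$ letters of $W$. The words with $D(W)=0$ encode exactly the chains, and such a word has length $n(1+2N+\dots+2N^k)$. It therefore suffices to compute
$$X=\sup\{T(W)/|W|:\ D(W)=0,\ |W|>0\}.$$

Inserting a letter changes $T$ by at most $\beta^k$, so $X\le\beta^k$. Splitting an increment at a junction shows that
$$0\le T(UV)-T(U)-T(V)\le\delta. \tag{4.1}$$
Any word can be repaired to one with $D=0$, by editing the letters of $\Sigma_1,\dots,\Sigma_k$ in turn. Level $g$ needs at most $N$ times as many edits as level $g-1$, plus its own contribution to $D(W)$. So each level needs at most $N^kD(W)$ edits. With $C=(k+1)N^k\beta^k$ we obtain
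$$T(W)-CD(W)\le X|W|\quad\text{for every word }W. \tag{4.2}$$

*The linear program.* Take weights $x_U\ge0$ on the words of length $1$ to $L$, with $\sum_Ux_U|U|=1$. For each $e$ take a nonnegative matrix $(y^e_{UV})$ whose row sums and column sums are both $x$. Let $X_L$ be the maximum of
$$\sum_Ux_UT(U)-C\sum_e\sum_{U,V}y^e_{UV}\operatorname{dist}(\phi_eU,\psi_eV).$$
We prove that, for every integer $K\ge2$,
$$X-\frac{2\delta+34CkN}K\le X_L\le X,\qquad\text{where }\Lambda=K^23^K,\quad L=\Lambda^{8kNK^2}. \tag{4.3}$$

*The upper inequality.* Clear the denominators of a rational optimal solution. This gives a list $U_1,\dots,U_Q$, and each $y^e$ becomes a permutation $\pi_e$ of the list. Take $w$ from Lemma 3.1 and put $W=U_{w_1}U_{w_2}\cdots$. Then
$$\operatorname{dist}(\phi_eW,\psi_eW)\le\sum_t\operatorname{dist}(\phi_eU_{w_t},\psi_eU_{\pi_e(w_t)})+2L\eta|w|.$$
By (4.1) and (4.2), $X\ge X_L-2CkNL\eta$. Let $\eta\to0$.

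*The lower inequality.* Let $D(W)=0$. Replacing $W$ by a power does not decrease $T(W)/|W|$, so we may assume that its length $n$ is a multiple of $L$. Write $W[s,t]$ for the subword at the positions in $(s,t]$. We shall cut $W$ at scales on which all the substitutions act at nearly constant speed.

For each of the $2kN$ substitutions, let $c(t)$ be the length of the image of $W[0,t]$, for integer $t$. It is constant outside $[0,n]$. Let $c_\ell$ be its linear interpolant on $\ell\mathbb Z$, so that $0\le c_\ell'\le2$.

The differences $c'_{\Lambda^a}-c'_{\Lambda^{a+1}}$ are orthogonal in $L^2$, and their squared norms sum to at most $4n$. By the pigeonhole principle and the Cauchy–Schwarz inequality, there is $\ell=\Lambda^a$ with $a<8kNK^2$ such that every substitution satisfies
$$\int|c_\ell'-c_{\Lambda\ell}'|\le n/K. \tag{4.4}$$

Let $\lambda$ be random, with $\log(\lambda/(K\ell))$ uniform on $[0,K]$. Then $K\ell\le\lambda\le\Lambda\ell/K$. For nonempty $U$ put
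$$x_U=\frac1n\,\mathbb E\,\frac{\operatorname{meas}\{s:W[s,s+\lambda]=U\}}\lambda .$$
These weights are admissible. Averaging (4.1) over the cuttings of $W$ into intervals of length $\lambda$ gives
$$\sum_Ux_UT(U)\ge T(W)/n-2\delta/K .$$

It remains to find $y^e$ of cost at most $34/K$. By Kantorovich duality, the least cost is the maximum of
$$\sum_Ux_U\bigl(\chi(\phi_eU)-\chi(\psi_eU)\bigr)$$
over functions $\chi$ that are 1-Lipschitz for $\operatorname{dist}$ and vanish on the empty word.

Put $V=\phi_eW=\psi_eW$ and $F(a,b)=\chi(V[a,b])$ for integers $a,b$. Extend $F$ to the plane so that it is 1-Lipschitz for the sum metric and zero on the diagonal. Then $f(a,\lambda)=F(a,a+\lambda)/\lambda$ has modulus at most one. For the substitution $\phi_e$,
$$n\sum_Ux_U\chi(\phi_eU)=\mathbb E\int\frac{F\bigl(c(\lfloor s\rfloor),\,c(\lfloor s+\lambda\rfloor)\bigr)}\lambda\,ds .$$
We make three changes on the right, writing $\omega=c_\ell'$.

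1. Replace $c(\lfloor\cdot\rfloor)$ by $c_\ell$. Each argument moves by at most $2\ell$, and the integrands vanish outside $[-\lambda,n]$. The error is at most $8n/K$.
2. Replace $c_\ell(s+\lambda)$ by $c_\ell(s)+\lambda\omega(s)$. The error is at most $\sup_{0\le u\le\Lambda\ell/K}\int|\omega(s+u)-\omega(s)|\,ds$. The function $c'_{\Lambda\ell}$ has total variation at most $4n/(\Lambda\ell)$, so (4.4) bounds the error by $6n/K$.
3. The integrand is now $\omega f(c_\ell(s),\omega\lambda)$, understood as zero if $\omega=0$. Replace $\omega\lambda$ by $\lambda$. Since $\log\lambda$ is uniform, the expectation changes by at most $2\omega|\log\omega|/K\le3/K$. The error is at most $3n/K$.

Substituting $a=c_\ell(s)$, we arrive at $\mathbb E\int_0^{|V|}f(a,\lambda)\,da$, with total error at most $17n/K$. The same expression results for $\psi_e$. The least cost is therefore at most $34/K$. This proves (4.3) and the lemma. ∎

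**Proof of Theorem 2.3.** We have $J_k(\delta)\le2\beta^k$, and $J_k(\delta)=0$ for $\delta\ge\beta^k$. By Lemma 4.1 the supremum in (3.7) is thus computable for rational $p$. It determines $\Gamma_k(1/p)$ within a factor of four.

Through (3.8) we can now enumerate upper bounds for the numbers $\mu_k^{1/k}$, over all $k$, $H$ and rational $p$. By Lemma 3.3, $\rho_p$ is convex in $1/p$, and hence continuous. So the infimum of these bounds is $\sigma(B)$.

For lower bounds, start with $0$. Enumerate the rationals $\lambda>0$ for which some segment that updates every component has, for the matrix $B/\lambda$, trace of modulus greater than $N$. Each such $\lambda$ is at most $\sigma(B)$, by Theorem 2.2(b). Every positive rational $\lambda<\sigma(B)$ that is not an eigenvalue of $B$ occurs, by (3.11).

Run both enumerations until the bounds differ by less than $\varepsilon$. ∎

## 5. Two Consequences and an Example.

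The criterion governs nonlinear iterations near a fixed point. For processes satisfying Conditions 3 and 4, it replaces the hypothesis $\rho(|F'(x^*)|)<1$ of El Tarazi [7].

**Corollary 5.1.** *Let $F$ be continuously differentiable near a fixed point $x^*$, with $\sigma(F'(x^*))<1$. There is one neighborhood of $x^*$ from which the iteration $x_i^{\nu+1}=F_i(x^{\nu-s(\nu)})$, $i=u(\nu)$, converges to $x^*$ for all processes satisfying Conditions 1, 3, 4 and $\nu-s(\nu)\to\infty$.*

*Proof.* Take $x^*=0$ and write $F(x)=Bx+G(x)$, where $G$ is $\eta$-Lipschitz on a small cube. Extend $G$ by projection onto the cube. From $T_\delta(G_i(z))\le\eta\sum_jT_{\delta/(N\eta)}(z_j)$ we get $[G(z)]_p\le N\eta[z]_p$.

Choose $p$ with $K=\sum_l\mu_l<\infty$. Set the trajectory to zero after any fixed time, and put $r_i(t)=t$ after that time. As in (3.6), $x=h+RBx+RG(x)$, so
$$[x]_p\le K\bigl([h]_p+N\eta[x]_p\bigr).$$
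For small $\eta$ this gives $[x]_p\le C\|x^0\|$, independently of the process and of the cutoff.

A trajectory with small $x^0$ therefore stays in the cube. For each $\delta>0$ it has boundedly many disjoint increments larger than $2\delta$, so it converges. The limit is a fixed point. Since $I-B$ is nonsingular and $\eta$ is small, the limit is $0$. ∎

For symmetric matrices the degree is known in advance.

**Corollary 5.2.** *We have $\sigma(B^T)=\sigma(B)$. If $B$ is symmetric, then $\sigma(B)=\rho_2(B)$, so gauges of degree two suffice.*

*Proof.* Put $\langle h,f\rangle=\sum_th(t)(f(t+1)-f(t))$. Then $\langle h,f\circ r\rangle=\langle h\circ r^*,f\rangle$, where $r^*(s)=\max\{t:r(t)\le s\}$. Thus the adjoint of an operator in $\mathcal M_k$ is such an operator for $B^T$.

Let $P_m(f)$ be the maximum of $|\langle h,f\rangle|$ over retimings $h$ of $q_m$. Then $v_m/2\le P_m\le v_m$. Passing to adjoints gives $m\,g_k^B(m,n)\le2n\,g_k^{B^T}(n,m)$, and likewise with $B$ and $B^T$ exchanged. By Lemma 3.3, $\rho_p(B)=\rho_{p'}(B^T)$ when $1/p+1/p'=1$. For symmetric $B$, log-convexity gives $\rho_2^2\le\rho_p\rho_{p'}=\rho_p^2$. ∎

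**Example.** The new condition differs from that of Theorem 2.1. Let $S$ be the 4 by 4 matrix with $-1$ on the diagonal and $1$ elsewhere. Suppose that $P_m(z_j)\le\sqrt m$ for all $j$ and $m$.

Fix $m$. Choose sequences $h_i$ with values $\pm1$ and an even number, at most $2m$, of sign changes, such that $\langle h_i,(Sz)_i\rangle=2P_m((Sz)_i)$. By repeating values of $z$ we may assume that the $h_i$ change one at a time. Write
$$(Sh)_j=\sum_{\lambda=\pm1,\pm3}\operatorname{sign}\bigl((Sh)_j-\lambda\bigr),$$
and let $2m_{j\lambda}$ count the sign changes of each term.

The vector $Sh$ alternates between having all entries $\pm2$ and having one entry $\pm4$ and the rest zero. So each change of $h$ crosses one level $\pm3$ and three levels $\pm1$. The eight numbers $m_{j,\pm3}$ therefore sum to at most $4m$, and the other eight to at most $12m$. Hence
$$\sum_iP_m((Sz)_i)\le\sum_{j,\lambda}\sqrt{m_{j\lambda}}\le4(\sqrt2+\sqrt6)\sqrt m .$$

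After a retiming and one more multiplication by $S$, the left side bounds $P_m$ of every component. Iterating and using Lemma 3.3, we get $\sigma(S)^2\le4(\sqrt2+\sqrt6)$. Thus $B=S/4$ has $\rho(|B|)=1$ and $\sigma(B)<0.99$.

## 6. Conclusions and Discussion.

With a global memory read in order, the threshold for convergence that persists under perturbation is $\sigma(B)$. Below it, unbounded delays and small smooth nonlinearities do no harm. Above it, an irreducible matrix with $I-B$ nonsingular has a divergent periodic process.

For such a matrix with $\sigma(B)=1$, all ordered processes are bounded, but no uniform geometric rate holds. We have not determined when they all converge. Also, the gauges come from a compactness argument, and the algorithm of Section 4 is far too slow for practical use. It would be valuable to have explicit gauges for matrices arising in applications, and to know how large the delays must be before an instability with $\sigma(B)$ near one appears.
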